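# When Does Barrier Function Adaptation Forget the Initial Condition? A Sharp Criterion for Perturbed Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under classical Lyapunov redesign of a chain of integrators, two trajectories driven by the same perturbation approach each other. This paper asks whether that property can be kept when a barrier function confines the state to a Lyapunov ellipsoid $x^TPx<\epsilon$ against perturbations of unknown size. For static feedbacks defined on the whole ellipsoid, the answer is governed by an exponent $\Lambda(P)$ that depends only on its shape. If $\Lambda(P)>0$, no such feedback forgets the initial condition. If $\Lambda(P)<0$ and a lower bound on the control coefficient is known, a smooth square-root barrier forgets it at any rate below $-\Lambda(P)$, and no feedback of the class exceeds $-\Lambda(P)$. For the double integrator, forgetting is possible exactly when $2P_{12}^2\ge P_{11}P_{22}$. In every order $n\ge2$, a Riccati design with a diagonal weight lies on the wrong side of the threshold, and a suitable periodic perturbation then sustains any prescribed number of separate responses.

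## 1. Introduction

Lyapunov redesign robustifies a nominal controller with a relay, whose switching surface comes from the nominal Lyapunov function [1,2]. When the size of the perturbation is unknown, the relay gain can be a barrier function [3,4,5], much as in funnel control [6]. Estrada, Pérez-Pinacho, Cruz-Ancona and Fridman [7] do this for a chain of integrators with a quadratic function $V=x^TPx$, so that the state is kept in a prescribed ellipsoid.

Confinement does not say whether the motion inside the ellipsoid is repeatable. Three questions arise:

- (i) Is the long-term response of the controller in [7] determined by the perturbation alone?
- (ii) If it is not, can another feedback on the same ellipsoid achieve this?
- (iii) How fast can the initial condition be forgotten?

Forgetting is the subject of convergence and contraction theory [8,9,10]. It follows from passivity when the nonlinearity is monotone; see [11] for recent results. This covers a constant relay gain and first-order barrier laws, but not a relay gain that depends on the whole state. Input-to-state stability with a stable linearization gives a unique response to small periodic inputs [12], whereas barrier controllers are meant for inputs of any size.

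On the negative side, examples in [13,14] show that good behavior under constant inputs need not survive periodic ones. Enforcing a constraint by projection can destroy incremental stability, which a suitable oblique projection restores [15]. That remedy needs freedom in the direction of the correction, which a single-input plant does not have. Safety filters can create equilibria, limit cycles and chaos [16,17]. These findings concern particular systems or particular ways of enforcing the constraint. Question (ii) concerns all feedbacks at once.

This paper gives the following answers for chains of order $n\ge2$.

- The controller of [7], tuned within its gain margin, has a unique steady state for each constant perturbation. For small $\epsilon$, it has several periodic responses to a suitable perturbation of amplitude $O(\epsilon)$.
- One exponent $\Lambda(P)$ gives the best forgetting rate over all static barrier feedbacks on the ellipsoid. If it is positive, none of them forgets. If it is negative, an explicit smooth law approaches the best rate.
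- The exponent is positive when the angle between $e_1$ and $e_n$ in the metric $P$ exceeds $45^\circ$. This threshold is exact for $n=2$, and every diagonal Riccati weight exceeds it.
- A sufficiently thin ellipsoid inside the prescribed one, with the same switching surface, has a negative exponent.

Section 2 states the problem and answers (i). Section 3 contains the design and the main result. Section 4 evaluates the designs of [7], and Section 5 concludes. The proofs are in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean or the induced norm, and $B_r$ is the closed ball of radius $r$ in $\mathbb R^{n-1}$. Write $a_+=\max(a,0)$, $\operatorname{sat}_w(a)=\max(-w,\min(a,w))$ and $\operatorname{sign}(0)=[-1,1]$. Solutions are those of Filippov [18], and uniqueness refers to forward time.

## 2. Problem Statement

Consider, for $n\ge2$,
$$\dot x=J_nx+e_n\big[(1+\delta_b(t))u+f(t)\big],\tag{1}$$
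where $(e_i)$ is the canonical basis, $J_ne_i=e_{i-1}$ and $e_0=0$. The known factor of the control coefficient in [7] is absorbed in $u$.

**Assumption 1.** The functions $f$ and $\delta_b$ are measurable, with $|f|\le M$ and $|\delta_b|\le\varepsilon_b<1$. The number $\varepsilon_b$ is fixed, and $M$ is arbitrary and unknown.

Let $P=P^T>0$ solve
$$J_n^TP+PJ_n-\gamma Pe_ne_n^TP+Q=0,\qquad \gamma>0,\quad Q>0.\tag{2}$$
Put $V=x^TPx$, $s=e_n^TPx$ and $\mathcal S_\epsilon=\{V<\epsilon\}$.

**Definition 1.** A measurable, locally bounded function $u:\mathcal S_\epsilon\to\mathbb R$ is a *barrier feedback* if, for every $M$ and every compact $\mathcal K\subset\mathcal S_\epsilon$, all solutions from $\mathcal K$ under Assumption 1 stay in a common compact subset of $\mathcal S_\epsilon$.

**Definition 2.** A barrier feedback *forgets* if any two solutions with the same $(f,\delta_b)$ satisfy $x(t)-\tilde x(t)\to0$. It forgets *at rate* $\varrho>0$ if for each compact $\mathcal K\subset\mathcal S_\epsilon$ there is $C$, independent of $f$, $\delta_b$ and $M$, such that solutions from $\mathcal K$ satisfy
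$$\|x(t)-\tilde x(t)\|\le Ce^{-\varrho t}\|x(0)-\tilde x(0)\|.$$

The barrier phase of [7] uses
$$u=-\tilde\gamma s-k(V)\operatorname{sign}(s),\qquad k(V)=\frac V{\epsilon-V},\qquad \tilde\gamma=\frac12\Big(\frac1\gamma+1\Big).\tag{3}$$
Whenever (3) is discussed, the gain margin condition $2\tilde\gamma(1-\varepsilon_b)\ge\gamma$ is assumed. Then
$$\dot V\le-x^TQx+2|s|\big(|f|-(1+\delta_b)k(V)\big),\tag{4}$$
so (3) is a barrier feedback. If $k$ were constant, monotonicity of the sign would give $\frac d{dt}V(x-\tilde x)\le-(x-\tilde x)^TQ(x-\tilde x)$ for every perturbation. With the barrier gain, forgetting survives for constant perturbations.

**Proposition 1.** *Let $f$ and $\delta_b$ be constant. All solutions of (1), (3) in $\mathcal S_\epsilon$ converge to the same equilibrium, and $(1+\delta_b)u\to-f$. If $f\ne0$, the relay stops switching after a finite time.*

It does not survive for periodic perturbations, even small ones.

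**Proposition 2.** *Fix $P$ and $N\ge1$, and let $\delta_b=0$. There is a periodic, piecewise constant $f_0$ such that, for all sufficiently small $\epsilon$, the system (1), (3) with $f=\epsilon f_0$ has $N$ distinct periodic solutions.*

The failure could have two causes:

- the particular law (3), in which case another feedback would remove it;
- the ellipsoid, in which case no feedback would.

The problem is to decide between them, given $P$.

## 3. Control design and main result

### 3.1 The exponent of an ellipsoid

Let $\sigma=s/\sqrt{\epsilon P_{nn}}$. Completing the square gives $V=\epsilon(\|z\|^2+\sigma^2)$, where $z$ is an invertible linear function of $(x_1,\dots,x_{n-1})/\sqrt\epsilon$. System (1) becomes
$$\dot z=Fz+g\sigma,\qquad \dot\sigma=c^Tz+d\sigma+\sqrt{P_{nn}/\epsilon}\,\big[(1+\delta_b)u+f\big].\tag{5}$$
Here $F,g,c,d$ do not depend on $\epsilon$, and $(F,g)$ is controllable. Evaluating (2) on $s=0$ shows that $\alpha:=-\frac12\lambda_{\max}(F+F^T)>0$. The set $\mathcal S_\epsilon$ becomes
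$$|\sigma|<w(z):=\sqrt{1-\|z\|^2}.$$
Thus $w(z)$ is the half-length of the chord in the input direction.

Whenever $|\sigma|\le w(z)$,
$$\tfrac d{dt}\|z\|\le-\alpha\|z\|+\|g\|w(z).\tag{6}$$
Define $r_0\in(0,1)$ by $\alpha r_0=2\|g\|\sqrt{1-r_0^2}$. Each $B_r$ with $r_0\le r<1$ is forward invariant, and $B_{r_0}$ is reached by the time $T_0=\frac2\alpha\ln\frac1{r_0}$.

Call $(z(\cdot),\sigma(\cdot))$ a *path* if $\sigma$ is measurable, $\dot z=Fz+g\sigma$, $|\sigma|\le w(z)$ and $z(0)\in B_{r_0}$. Given a path and a measurable $\mu$ with $|\mu|\le1$, let $\Psi(t,t')$ be the transition matrix of
$$\dot\zeta=\big(F+\mu(t)\,g\,\nabla w(z(t))^T\big)\zeta.\tag{7}$$
The values $\mu=\pm1$ describe a small displacement kept tangent to the upper or the lower half of the ellipsoid.

Let $\Pi(t)$ be the supremum of $\|\Psi(t,0)\|$ over all paths and all $\mu$. It is submultiplicative, so one can define
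$$\Lambda(P):=\lim_{t\to\infty}\frac{\ln\Pi(t)}t=\inf_{t>0}\frac{\ln\Pi(t)}t.\tag{8}$$
No feedback enters this definition.

The matrix $J_n-\gamma e_ne_n^TP$ is Hurwitz, so $P_{1n}>0$. Define $\vartheta\in(0,\pi/2)$ by
$$\cos\vartheta=\frac{P_{1n}}{\sqrt{P_{11}P_{nn}}}.$$

**Lemma 1.**

*(a) If $\vartheta>\pi/4$, then $\Lambda(P)>0$.*

*(b) One has $\Lambda(P)\le\|g\|^2/\alpha-\alpha$. For $n=2$ equality holds, and*
$$\Lambda(P)=\frac{P_{11}P_{22}-2P_{12}^2}{P_{12}P_{22}}.$$

*(c) If $Q$ is diagonal, then $\vartheta>\frac\pi2\left(1-\frac1n\right)\ge\frac\pi4$.*

### 3.2 Limits of every barrier feedback

A short, strong perturbation moves the state along its chord until the barrier stops it. States on chords of different lengths are stopped at different moments. A sequence of such pushes can therefore give different velocities to different trajectories, whatever the feedback.

This is the memory mechanism of a family of stop operators, familiar from hysteresis theory [19]. The next lemma shows that every barrier feedback has it. In this subsection $\delta_b=0$.

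**Lemma 2.** *Let $u$ be a barrier feedback. Let $h:[0,1]\to\mathbb R$ have Lipschitz constant $\theta<1$, with $h(0)=0$. Fix a compact $\mathcal K\subset\mathcal S_\epsilon$ and $\delta\in(0,1)$. For every sufficiently small $\tau>0$ there is a $\tau$-periodic, piecewise constant $f$ such that all solutions from $\mathcal K$ satisfy*
$$|\sigma(t)-h(w(z(t)))|\le\delta\qquad\text{for }t\in[(j+\delta)\tau,(j+1)\tau],\quad j=0,1,\dots$$

The perturbation can thus impose the reduced dynamics $\dot z=Fz+g\,h(w(z))$ on all trajectories at once. This has two consequences.

**Lemma 3.** *If a barrier feedback forgets at rate $\varrho$, then $\varrho\le-\Lambda(P)$. If $\Lambda(P)>0$, no barrier feedback forgets.*

**Lemma 4.** *Let $\vartheta>\pi/4$ and $\cot\vartheta<a_1<\dots<a_N<1$, and let $u$ be a barrier feedback. There are disjoint compact convex neighborhoods $\mathcal C_i$ of the points $a_i\sqrt{\epsilon/P_{11}}\,e_1$, as small as desired, and a periodic, piecewise constant $f$ with the following property. Every solution from $\mathcal C_i$ is in the interior of $\mathcal C_i$ at the end of each period. If solutions are unique, a periodic solution starts in each $\mathcal C_i$.*

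### 3.3 The square-root barrier

Consider the smooth law
$$u=-K\,\frac{s}{\sqrt{\epsilon-V}}.\tag{9}$$
The square root makes $u$ a function of $\sigma/w(z)$ alone, which is the relative position of the state on its chord. Its level sets $\sigma=\lambda w(z)$, $|\lambda|<1$, are therefore nowhere steeper than the boundary of the ellipsoid.

**Lemma 5.** *The law (9) is a barrier feedback for every $K>0$.*

*(a) If $0<\varrho<-\Lambda(P)$, there is $K_0=K_0(P,\varrho)$ such that (9) forgets at rate $\varrho$ whenever $(1-\varepsilon_b)K\ge K_0\sqrt\epsilon$.*

*(b) If $n=2$ and $\vartheta=\pi/4$, it forgets whenever $(1-\varepsilon_b)K\ge8\alpha\sqrt\epsilon/P_{22}$.*

### 3.4 Main Result

**Theorem 1.** *Consider (1) under Assumption 1, with $n\ge2$. Let $P$ solve (2), and let $\epsilon>0$.*

- *(A) Some barrier feedback on $\mathcal S_\epsilon$ forgets at a positive rate if and only if $\Lambda(P)<0$. In that case the supremum of the rates is $-\Lambda(P)$, and (9) approaches it as $K\to\infty$.*
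- *(B) If $\Lambda(P)>0$, no barrier feedback on $\mathcal S_\epsilon$ forgets.*
- *(C) Suppose $2P_{1n}^2<P_{11}P_{nn}$, which holds whenever $Q$ is diagonal. Then $\Lambda(P)>0$. For every barrier feedback with unique solutions and every $N$, some bounded periodic perturbation produces $N$ distinct periodic solutions.*
- *(D) For $n=2$, some barrier feedback on $\mathcal S_\epsilon$ forgets if and only if $2P_{12}^2\ge P_{11}P_{22}$.*

**Proof.** Items (A) and (B) follow from Lemmas 3 and 5(a). Item (C) follows from Lemmas 1(a), 1(c) and 4. In (D), necessity follows from (B) and (C). Sufficiency follows from Lemma 1(b) and (A) when the inequality is strict, and from Lemma 5(b) at equality. ∎

**Remark 1.** A bad ellipsoid always contains a good one. For $\phi\ge0$ put
$$P_\phi=P+\phi\,Pe_ne_n^TP/P_{nn}.$$
Then $x^TP_\phi x=\epsilon(\|z\|^2+(1+\phi)\sigma^2)\ge V$. The surface $s=0$ and the matrix $F$ are unchanged, while $g$ becomes $g/\sqrt{1+\phi}$. By Finsler's lemma, $P_\phi$ solves (2) for suitable $\gamma$ and $Q$. Lemma 1(b) gives $\Lambda(P_\phi)<0$ once $1+\phi>\|g\|^2/\alpha^2$.

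**Remark 2.** The negative statements concern static feedbacks that protect the whole ellipsoid. Their perturbations depend on the feedback and may be large and fast, as Assumption 1 permits. In Proposition 2, both the perturbation and the responses have size $O(\epsilon)$. The positive statements use $\varepsilon_b$ but not $M$.

## 4. Example

The values below come from the formulas of Section 3, not from simulation.

### 4.1 First scenario

The torsional system in [7] has $n=2$, $Q=I$ and $\gamma=0.1$. Then
$$P_{12}=\sqrt{10},\qquad P_{22}=\sqrt{10+20\sqrt{10}},\qquad P_{11}=P_{22}/\sqrt{10}.$$
Hence $\vartheta\approx48.9^\circ$ and $\Lambda=1/P_{22}\approx0.117$. No barrier feedback on this ellipse forgets, for any $\epsilon$. By Lemma 4, one periodic perturbation can hold separate trajectories near any finite set of position errors between $88\%$ and $100\%$ of $\sqrt{\epsilon/P_{11}}$, the latter excluded.

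### 4.2 Second scenario

The Furuta pendulum design in [7] has $n=4$ and $Q=I$. For its linearized, unsaturated model, Lemma 1(c) gives $\vartheta>67.5^\circ$ for every $\gamma$. The range of positions in Lemma 4 now starts below $42\%$.

### 4.3 Third scenario

Return to the first scenario and take $\phi=0.9$ in Remark 1. Then $\vartheta\approx39.8^\circ$ and $\Lambda(P_\phi)\approx-0.114$. Moreover,
$$\{V\le\epsilon/2\}\subset\{x^TP_\phi x<\epsilon\}\subset\mathcal S_\epsilon.$$
So the law (9), built from $P_\phi$, can take over at the switching level $V=\epsilon/2$ used in [7]. It keeps the prescribed accuracy and produces a continuous control signal. For large $K$, it forgets at rate $0.11$.

## 5. Conclusion

When the perturbation bound is unknown, the shape of a barrier limits the repeatability of every static feedback that enforces it. The limit is the exponent $\Lambda(P)$, and the square-root barrier approaches it. Diagonal Riccati weights always give a positive exponent, which a rank-one correction of $P$ makes negative. For $n\ge3$ and $\Lambda(P)=0$, a uniform rate is impossible, but whether forgetting without such a rate is possible is not settled here.

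## Appendix A. Technical proofs

Put $\xi=-F^{-1}g$. The rest points $x\in\mathbb Re_1$ are the points where $\dot z=0$, that is, where $z=\sigma\xi$. At $x=a\sqrt{\epsilon/P_{11}}\,e_1$ with $a>0$, one has $\sigma=a\cos\vartheta$ and $\|z\|=a\sin\vartheta$. Hence
$$\|\xi\|=\tan\vartheta,\qquad\|\xi\|\le\|g\|/\alpha.$$

### A.1 Proof of Proposition 1

For $f=0$, use (4). Otherwise assume $f>0$, by symmetry. Put
$$\beta=1+\delta_b,\qquad A=J_n-\beta\tilde\gamma e_ne_n^TP,\qquad m(V)=f-\beta k(V).$$
Then $A^TP+PA\le-Q$. The function $m$ is decreasing and vanishes at some $\bar V<\epsilon$. Choose $V_1<\bar V$ close to $\bar V$. By (4), $\dot V\le-\frac12x^TQx$ for $V\ge V_1$. Every solution therefore enters $\{V\le V_1\}$ and stays there, and $m>0$ on that set.

Let $v=e_1/(\beta\tilde\gamma P_{1n})$, so that $Av=-e_n$ and $e_n^TPv=1/(\beta\tilde\gamma)$. With $\varsigma\in\operatorname{sign}(s)$, the closed loop is
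$$\dot x=A(x-mv)+\beta k\,(1-\varsigma)e_n.$$
Define
$$\mathcal L(x)=\int_0^{V(x)}\frac{dq}{2m(q)}-v^TPx,\qquad\text{so that}\qquad\nabla\mathcal L=\frac{P(x-mv)}m.$$
Then
$$\dot{\mathcal L}\le-\frac{(x-mv)^TQ(x-mv)}{2m}+\beta k\,(1-\varsigma)\Big(\frac sm-\frac1{\beta\tilde\gamma}\Big).$$
The last term vanishes for $s>0$ and is nonpositive for $s\le0$. Hence $x-mv$ is square integrable. It is also Lipschitz in time, so it tends to zero.

On $\{m>0\}$, the equation $x=m(V(x))v$ means $x=av$ with $a=m(a^2V(v))>0$. Since $m$ decreases, there is only one such $a$. Thus $x\to av$, where $s>0$. The relay is eventually constant, and the equilibrium equation gives $\beta u\to-f$. ∎

### A.2 Proof of Proposition 2

Solutions of (1), (3) are unique and depend continuously on the initial state. Indeed,
$$(s-\tilde s)(k\varsigma-\tilde k\tilde\varsigma)\ge-|s-\tilde s|\,|k-\tilde k|,$$
so $\frac d{dt}V(x-\tilde x)\le CV(x-\tilde x)$ on compact subsets of $\mathcal S_\epsilon$.

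**Step 1: a reduced system with $N$ stable equilibria.** For $|l|\le1$, let $H_l(q)=\operatorname{sign}(l)\sqrt{(|l|-q)_+}$. We construct
$$H=\sum_{j=1}^N\theta_jH_{l_j},\qquad\theta_j>0,\qquad\sum_j\theta_j<1,$$
such that $D(q)=H(q)-\sqrt q/\|\xi\|$ has $N$ zeros $q_i\in(0,1)$, different from all $|l_j|$, with $D'(q_i)<0$.

For $N=1$, take $H=\frac12H_1$. To add a zero, let $q_*$ be the smallest zero selected so far. Add $\theta H_{-l}$ to $H$, with $l=q_*-\theta^3$ and $\theta$ small. The selected zeros are unaffected. At $q=l-\theta^2y$, the new $D$ equals
$$\theta^2\big(|D'(q_*)|\,y-\sqrt y+o(1)\big),$$
with an error that is small in $C^1$ on compact subsets of $y>0$. This gives a zero near $y=|D'(q_*)|^{-2}$ with positive $y$-derivative, hence with negative $q$-derivative.

The points $z_i=H(q_i)\xi$ satisfy $\|z_i\|^2=q_i$ and are equilibria of
$$\dot z=Fz+gH(\|z\|^2).\tag{10}$$
The Jacobian at $z_i$ is $FS_i$, where $S_i=I-2H(q_i)H'(q_i)\xi\xi^T$. The condition $D'(q_i)<0$ gives $S_i>0$. Since $S_i(F+F^T)S_i<0$, the function $(z-z_i)^TS_i(z-z_i)$ is a strict local Lyapunov function. So there are small disjoint closed ellipsoids $E_i$ that the time-one map of (10) sends into their interiors. Take them inside the unit ball, where all $H_{l_j}(\|z\|^2)$ are smooth.

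**Step 2: realization.** For an integer $m$, let $\hat f$ have period $1/m$. It equals $l_j$ on a fraction $\theta_j$ of each period and $0$ on the final remaining part. Put $f=\epsilon R^2\hat f$, with $R\ge4$ and $\epsilon\le R^{-3}$.

Use the coordinates (5) with $\epsilon$ replaced by $\epsilon^2R^2$, and put $W=\|z\|^2+\sigma^2$. Then $k=\epsilon R^2W/(1-\epsilon R^2W)$. By (4), the set $\{W\le2\}$ is invariant. On it,
$$\dot z=Fz+g\sigma,\qquad\dot\sigma\in\sqrt{P_{nn}}\,R\,\big(\hat f-W\operatorname{sign}\sigma\big)+O(1),$$
uniformly in $R$ and $\epsilon$.

The inclusion $l\in W\operatorname{sign}\sigma$ has the solution $\sigma=H_l(\|z\|^2)$. At distance at least $\delta$ from it, $l-W\operatorname{sign}\sigma$ points toward it with modulus at least $\delta^2/2$. Also, $\dot z$ is bounded. So, for large $R$ and while $z$ is near $E_i$, the variable $\sigma$ is within $\delta$ of $H_{\hat f(t)}(\|z\|^2)$, except for a time $O(1/(R\delta^2))$ at the start and after each jump of $\hat f$.

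By averaging, solutions of $\dot z=Fz+gH_{\hat f(t)}(\|z\|^2)$ from $E_i$ converge to those of (10), uniformly on $[0,1]$, as $m\to\infty$. Fix $m$ large, and then $R$ large. Gronwall's inequality shows that the time-one map of the closed loop sends each $E_i\times[-1,1]$ into its interior. Brouwer's theorem gives $N$ periodic solutions, with $f_0=R^2\hat f$. ∎

### A.3 Proof of Lemma 1

**(a)** The constant pair $z=\xi\cos\vartheta$, $\sigma=\cos\vartheta$ is a path, and $\nabla w=-\xi$ on it. For $\mu=-1$, the matrix in (7) is $F(I-\xi\xi^T)$. Its characteristic polynomial takes the value $\det(-F)(1-\tan^2\vartheta)$ at zero. This value is negative when $\vartheta>\pi/4$, so the matrix has a positive eigenvalue.

**(b)** Fix $\nu>0$. By (6), all paths satisfy $\|\nabla w\|=\|z\|/w\le\|g\|/\alpha+\nu$ after a common time. Then (7) gives
$$\tfrac d{dt}\|\zeta\|\le\big(-\alpha+\|g\|^2/\alpha+\nu\|g\|\big)\|\zeta\|,$$
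which proves the bound. For $n=2$, one has $F=-\alpha=-P_{12}/P_{22}$ and $|g|=\alpha\tan\vartheta$. The bound equals $\alpha(\tan^2\vartheta-1)$, and the path in (a) attains it. Substituting the definition of $\vartheta$ gives the formula.

**(c)** The characteristic polynomial of $J_n-\gamma e_ne_n^TP$ is $\chi(p)=p^n+\sum_{j=1}^n\chi_jp^{j-1}$, where $\chi_j=\gamma P_{jn}$. The $(1,2)$ entry of (2) gives $P_{11}=\gamma P_{1n}P_{2n}$. Hence
$$\cos^2\vartheta=\frac{\chi_1}{\chi_2\chi_n}.$$
For diagonal $Q$, the return difference identity [20] reads
$$|\chi(i\omega)|^2=\omega^{2n}+\gamma\sum_{j=1}^nQ_{jj}\omega^{2j-2}.$$
In particular, $|\chi(i\omega)|^2>\omega^{2n}+\chi_1^2$ for $\omega\ne0$.

For a real monic Hurwitz polynomial $\psi$ of degree $n$, the coefficient of $p^{n-1}$ equals
$$\frac1\pi\int_0^\infty\ln\frac{|\psi(i\omega)|^2}{\omega^{2n}}\,d\omega.$$
This follows by factoring, since $\int_0^\infty\ln|1+\lambda^2/\omega^2|\,d\omega=\pi\operatorname{Re}\lambda$ for $\operatorname{Re}\lambda>0$. Also,
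$$\frac1\pi\int_0^\infty\ln\Big(1+\frac{b^{2n}}{\omega^{2n}}\Big)d\omega=\frac b{\sin(\pi/2n)}\qquad(b>0).$$
Apply these identities to $\chi$ and to the reversed polynomial $p^n\chi(1/p)/\chi_1$. They give
$$\chi_n>\frac{\chi_1^{1/n}}{\sin(\pi/2n)},\qquad\frac{\chi_2}{\chi_1}>\frac{\chi_1^{-1/n}}{\sin(\pi/2n)}.$$
Multiplying yields $\cos\vartheta<\sin(\pi/2n)$. ∎

### A.4 Proof of Lemma 2

**Step 1: one push.** Fix $\Delta\ne0$ and apply $f=\sqrt{\epsilon/P_{nn}}\,\Delta/t_*$ on $[0,t_*]$. We claim that, as $t_*\to0$,
$$(z(t_*),\sigma(t_*))\to\big(z(0),\ \operatorname{sat}_{w(z(0))}(\sigma(0)+\Delta)\big),\tag{11}$$
uniformly over the solutions from any compact subset of $\mathcal S_\epsilon$.

Take $\Delta>0$; the other sign is symmetric. Let $\nu>0$ be so small that $|\sigma|<w(z)-\nu$ on the initial set, and put $w_0=w(z(0))$. Since $\|\dot z\|\le\|F\|+\|g\|$, the claim holds for $z$. For small $t_*$, also $|w(z(t))-w_0|\le\nu/4$, and confinement gives $\sigma<w_0+\nu/4$.

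While $|\sigma|\le w_0-\nu/2$, the state lies in the compact set $\{|\sigma|\le w(z)-\nu/4\}$. There $u$ is bounded, so $|\dot\sigma-\Delta/t_*|\le C$, and $\sigma$ increases if $t_*$ is small. There are two cases.

- If $\sigma$ stays in this band, then $|\sigma(t_*)-\sigma(0)-\Delta|\le Ct_*$.
- Otherwise $\sigma$ reaches $w_0-\nu/2$ and cannot fall below it again. In this case $\sigma(0)+\Delta\ge w_0-\nu/2-Ct_*$.

In both cases, the error in the second component of (11) is at most $3\nu/4+Ct_*$. This proves the claim.

**Step 2: a sequence of pushes.** Call $\hat h:[0,1]\to\mathbb R$ a *zigzag* if it is continuous and piecewise linear with slopes $\pm1$, and $\hat h(0)=0$. Zigzags approximate $h$ uniformly. We show that some finite composition of maps $\sigma\mapsto\operatorname{sat}_w(\sigma+\Delta)$ sends all of $[-w,w]$ to $\hat h(w)$, simultaneously for all $w\in[0,1]$.

If $\hat h$ has one piece, take $\Delta=\pm2$. Otherwise suppose, by symmetry, that its first piece is $[0,b]$, with slope $+1$. Define $\hat h_1(w)=-w$ on $[0,b]$ and $\hat h_1=\hat h-2b$ on $[b,1]$. This is a zigzag with one piece fewer, and
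$$\operatorname{sat}_w\big(\hat h_1(w)+2b\big)=\hat h(w).$$
Induction on the number of pieces gives the composition.

Choose the durations of the pushes one after another. After each push the states lie in a compact set, by Definition 1, so Step 1 applies again. The limit maps in (11) are uniformly continuous. We obtain a piecewise constant input, as short as desired, after which $|\sigma-h(w(z))|$ is as small as desired for all solutions from a given compact set. Call it a *reset*.

**Step 3: repetition.** Choose $r\in[r_0,1)$ and $\theta_1\in(\theta,1)$ with
$$\mathcal K\subset\mathcal K_1:=\{\|z\|\le r,\ |\sigma|\le\theta_1w(z)\}.$$
We may assume $\delta\le(\theta_1-\theta)\sqrt{1-r^2}$. Then every state with $z\in B_r$ and $|\sigma-h(w(z))|\le\delta$ lies in $\mathcal K_1$.

With $f=0$, solutions from $\mathcal K_1$ stay in a compact set, so $\sigma-h(w(z))$ changes at a rate at most some $C_1$. Let $\tau\le\delta/(2C_1)$. Apply a reset for $\mathcal K_1$ with accuracy $\delta/2$ and duration at most $\delta\tau$. Then apply $f=0$ until time $\tau$. The required estimate holds on $[\delta\tau,\tau]$. Since $B_r$ is invariant, the state at time $\tau$ is again in $\mathcal K_1$, and the same input can be repeated. ∎

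### A.5 Proof of Lemma 3

Call a path *strict* if $\|z\|^2+\sigma^2$ is bounded away from $1$ on bounded time intervals. Put
$$\mathcal K_0=B_{r_0}\times\Big\{|\sigma|\le\tfrac12\sqrt{1-r_0^2}\Big\}.$$

**Step 1: realizing (7).** Fix a strict path $(\bar z,\bar\sigma)$ on $[0,t_*]$ and a function $\mu$. We construct a map $Z$, of class $C^1$ near $\bar z(0)$, with $DZ(\bar z(0))$ as close to $\Psi(t_*,0)$ as desired and with the following property.

> **(R)** For every $\delta>0$, some piecewise constant $f$ gives $\|z(t_*)-Z(z(0))\|\le\delta$ and $|\sigma(t_*)|\le\delta$ for all closed-loop solutions from $\mathcal K_0$.

Write $\bar\sigma=\lambda w(\bar z)$. After an $L^1$ approximation that keeps $\bar z(0)$, we may assume that $\lambda$ and $\mu$ are continuous, with moduli at most $\theta_0<1$. Fix $\theta\in(\theta_0,1)$ and a fine partition $(t_j)$ of $[0,t_*]$. On its $j$-th interval use
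$$h_j(v)=\operatorname{sat}_{\theta v}\Big(\bar\sigma(t_j)+\mu(t_j)\big(v-w(\bar z(t_j))\big)\Big),$$
except on the last interval, where $h_j=0$. Each $h_j$ is $\theta$-Lipschitz and vanishes at zero.

Let $Z$ be the time-$t_*$ map of $\dot z=Fz+g\,h_j(w(z))$. As the mesh tends to zero, the solution from $\bar z(0)$ converges uniformly to $\bar z$. The saturation is then inactive near this solution, and the coefficient of the linearized equation converges in $L^1$ to that of (7). This proves the assertion about $DZ$.

For (R), apply Lemma 2 on each interval in turn, with $\tau$ dividing its length. Then use Gronwall's inequality on $B_{r_0}$, where $h_j\circ w$ is Lipschitz.

**Step 2: the rate.** Suppose that the feedback forgets at rate $\varrho$. Apply (R) to pairs of initial states in $B_{r_0}\times\{0\}$, and let $\delta\to0$. Then $Z$ has Lipschitz constant $Ce^{-\varrho t_*}$ on $B_{r_0}$, with $C$ independent of the path, of $\mu$ and of $t_*$.

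Hence $\|\Psi(t_*,0)\|\le Ce^{-\varrho t_*}$ for strict paths that start in the interior of $B_{r_0}$. Multiplying any path by a factor just below $1$ gives such a path. Therefore $\Pi(t)\le Ce^{-\varrho t}$ and $\Lambda\le-\varrho$.

From now on, assume $\Lambda>0$.

**Step 3: growth along strict paths from the origin.** Given a path $(z,\sigma)$, put $\chi(t)=1-e^{-\alpha t/3}$. Let $\hat z$ start at $0$ with input $\hat\sigma=\chi\sigma$. The difference $y=\hat z-\chi z$ solves $\dot y=Fy-\dot\chi z$, so $\|y\|\le\frac12e^{-\alpha t/3}$. Thus $(\hat z,\hat\sigma)$ is a strict path, and $\|\hat z-z\|\le\frac32e^{-\alpha t/3}$. Let $\hat\Psi$ be its transition matrix for the same $\mu$.

Fix a small $\nu>0$. By (8), $e^{\Lambda t}\le\Pi(t)\le C_\nu e^{(\Lambda+\nu)t}$. For large $t$, choose a path and $\mu$ with $\|\Psi(t,0)\|\ge\frac12e^{\Lambda t}$, and put $T=9\nu t/\alpha<t$. Then
$$\|\Psi(t,T)\|\ge(2C_\nu)^{-1}e^{\Lambda(t-T)-\nu t}.$$
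Since $\nabla w$ is Lipschitz on $B_{r_0}$, variation of constants gives
$$\|\hat\Psi(t,T)-\Psi(t,T)\|\le CC_\nu^2e^{(\Lambda+\nu)(t-T)-\alpha T/3}\le CC_\nu^2e^{\Lambda(t-T)-2\nu t}.$$
Let $L$ bound the norm of the matrix in (7) on $B_{r_0}$. For large $t$,
$$\|\hat\Psi(t,0)\|\ge(4C_\nu)^{-1}e^{\Lambda(t-T)-\nu t-LT}.$$
This tends to infinity if $\nu$ is small. So the transition matrices of strict paths from the origin are unbounded.

**Step 4: growth of every displacement.** Let $z_0\in B_{r_0}$ and $\zeta_0\ne0$. Use $\sigma=0$ until $z$ is small, and then a small input that brings $z$ to $0$. With $\mu=0$, this strict path takes $\zeta_0$ to some $\zeta_1\ne0$.

By controllability, there is a small path on $[0,2]$ from $0$ to $0$ for which $z(1)$ is a nonzero multiple of $e^F\zeta_1$. The derivative of $\mu\mapsto\Psi(2,0)\zeta_1$ at $\mu=0$ is
$$\mu\longmapsto\int_0^2e^{F(2-t)}g\,\mu(t)\,\nabla w(z(t))^Te^{Ft}\zeta_1\,dt.$$
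The scalar $\nabla w^Te^{Ft}\zeta_1$ is nonzero near $t=1$, so this linear map is onto, again by controllability. The attainable vectors $\Psi(2,0)\zeta_1$ therefore contain a basis.

By Step 3, some vector of this basis can be made arbitrarily large. Continuing with $\sigma=\mu=0$ then makes it decay to zero. Hence some strict path from $z_0$ and some $\mu$ give $\|\Psi(t_*,0)\zeta_0\|=2$ at a time $t_*>0$.

**Step 5: a bounded perturbation.** Consider the compact set $B_{r_0}\times\{1\le\|\zeta\|\le3\}$. For each of its points, Steps 1 and 4 give a map $Z$ with property (R), and a neighborhood on which
$$\tfrac32\rho\le\|Z(z+\rho\zeta)-Z(z)\|\le\tfrac52\rho$$
for all small $\rho>0$. Take a finite subcover and one $\rho$ that is valid for all its members. For each member, fix an input from (R) with $\delta=\min\{\rho/4,\frac12\sqrt{1-r_0^2}\}$.

If two states in $\mathcal K_0$ satisfy $\rho\le\|z-\tilde z\|\le3\rho$, one of these inputs takes them to another such pair. Concatenate indefinitely. Only finitely many input pieces are used, so $f$ is bounded and the concatenation times tend to infinity. The two solutions do not converge to each other. ∎

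### A.6 Proof of Lemma 4

The given points have $\sigma_i=a_i\cos\vartheta$, $z_i=\sigma_i\xi$ and $w_i:=w(z_i)=\sqrt{1-a_i^2\sin^2\vartheta}$. For $\cot\vartheta<a<1$,
$$\Big|\frac d{da}\sqrt{1-a^2\sin^2\vartheta}\Big|>\cos\vartheta.$$
Thus $|\sigma_i-\sigma_j|<|w_i-w_j|$ for $i\ne j$. Also $\sigma_i<w_i$. So there is a function $h$ with Lipschitz constant below $1$ such that $h(0)=0$ and $h=\sigma_i$ near each $w_i$.

Let $\mathcal C_i=\{\|z-z_i\|\le\rho,\ |\sigma-\sigma_i|\le\rho\}$. Take $\rho$ so small that these sets are disjoint and lie in $\mathcal S_\epsilon$, and that $h(w(z))=\sigma_i$ for $\|z-z_i\|\le2\rho$.

Apply Lemma 2 to $\bigcup_i\mathcal C_i$ with $\delta<\min\{\rho,\alpha\rho/(6\|g\|)\}$. Choose $\tau\le1/\alpha$ so small that $z$ moves by at most $\rho$ in one period. A solution from $\mathcal C_i$ then satisfies $|\sigma(\tau)-\sigma_i|<\rho$ and $\int_0^\tau|\sigma-\sigma_i|\,dt\le3\delta\tau$. Since $Fz_i+g\sigma_i=0$,
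$$\|z(\tau)-z_i\|\le e^{-\alpha\tau}\rho+3\|g\|\delta\tau\le\rho-\tfrac12\alpha\tau\rho+3\|g\|\delta\tau<\rho.$$
This proves the return property. With unique solutions the period map is continuous, and Brouwer's theorem gives a fixed point in each $\mathcal C_i$. ∎

### A.7 Proof of Lemma 5

**Confinement.** Put $b(V)=2(1-\varepsilon_b)K/\sqrt{\epsilon-V}-\gamma$. Where $b(V)>0$, equation (2) gives
$$\dot V\le-x^TQx-b(V)s^2+2M|s|\le-x^TQx+M^2/b(V).$$
The right side is negative for $V$ close to $\epsilon$. Hence (9) is a barrier feedback.

**Variational equation.** Put $\lambda=\sigma/w(z)\in(-1,1)$. Then $u=-K\sqrt{P_{nn}}\,G(\lambda)$, where $G(\lambda)=\lambda/\sqrt{1-\lambda^2}$ and $G'\ge1$. A variation $(\zeta,\eta)$ of $(z,\sigma)$ satisfies
$$\dot\zeta=F\zeta+g\eta,\qquad\dot\eta=c^T\zeta+d\eta-\kappa(t)(\eta-\lambda y),\qquad y=\nabla w(z)^T\zeta,$$
where
$$\kappa(t)=\frac{(1+\delta_b)KP_{nn}G'(\lambda)}{\sqrt\epsilon\,w(z)}\ \ge\ \kappa_0:=\frac{(1-\varepsilon_b)KP_{nn}}{\sqrt\epsilon}.$$
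The ellipsoid is convex. It therefore suffices to bound variations uniformly over a compact convex set of initial states, and to integrate along segments.

**(a)** Let $z(0)\in B_r$, with $r_0\le r<1$. Define the excess $\psi=(|\eta|-|y|)_+$. Since $\dot z$ is bounded independently of $f$,
$$|\dot y|\le C_r(\|\zeta\|+|\eta|),\qquad|\eta|\le\psi+C_r\|\zeta\|.$$
Here and below, $C_r$ denotes constants that depend only on $P$ and $r$.

Where $\psi>0$, one has $\operatorname{sign}(\eta)(\eta-\lambda y)\ge\psi$. Where $\psi=0$, one has $\dot\psi=0$ almost everywhere. Hence
$$\dot\psi\le-(\kappa_0-C_r)\psi+C_r\|\zeta\|.\tag{12}$$
Moreover, $\eta=\mu y+\tilde\psi$ with measurable $|\mu|\le1$ and $|\tilde\psi|=\psi$. Therefore
$$\dot\zeta=\big(F+\mu g\nabla w(z)^T\big)\zeta+g\tilde\psi.\tag{13}$$
By (12) and (13), the variation grows on $[0,T_0]$ by at most a factor that depends only on $P$ and $r$.

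Reset the clock at $T_0$. From then on the solution is a path, and (12) holds with $r=r_0$. Choose $\varrho_1\in(\varrho,-\Lambda)$ and $C$ with $\Pi(t)\le Ce^{-\varrho_1t}$. Let $X$ and $Y$ be the suprema of $e^{\varrho t}\|\zeta\|$ and $e^{\varrho t}\psi$ on any bounded interval $[0,t_*]$. For $\kappa_0>C_{r_0}+\varrho$,
$$X\le C\|\zeta(0)\|+\frac{C\|g\|}{\varrho_1-\varrho}\,Y,\qquad Y\le\psi(0)+\frac{C_{r_0}}{\kappa_0-C_{r_0}-\varrho}\,X.$$
The product of the two gains is at most $1/2$ once $\kappa_0$ exceeds a number that depends only on $P$ and $\varrho$. Then $X+Y\le C'(\|\zeta(0)\|+\psi(0))$, independently of $t_*$ and of the perturbations. This proves (a).

**(b)** Now $F=-\alpha$, and we may take $g=\alpha$. The hypothesis says that $\kappa_0\ge8\alpha$. Fix $M$ and a compact convex set of initial states. Confinement gives $|\lambda|\le\theta<1$ and bounds the coefficients of the variational equation. Since $\frac d{dt}|z|\le-\alpha(|z|-\theta w)$, one has $|w'(z)|=|z|/w\le1$ after a common time.

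The variable $z$ is a multiple of $x_1$, so $\ddot z=g\sqrt{P_{22}/\epsilon}\,[(1+\delta_b)u+f]$. After that common time, its variation satisfies
$$\ddot\zeta=-\kappa(\dot\zeta+\ell\zeta),\qquad\ell=\alpha(1-\lambda w')\in[\alpha(1-\theta),\,2\alpha].$$
With $v=\zeta+\dot\zeta/(4\alpha)$, this becomes
$$\dot\zeta=4\alpha(v-\zeta),\qquad\dot v=-(\kappa-4\alpha)(v-q\zeta),\qquad q=1-\frac{\kappa\ell}{4\alpha(\kappa-4\alpha)}.$$
Since $\kappa\ge8\alpha$, one has $0\le q\le\bar q:=1-(1-\theta)/4$.

Choose $\theta_1\in(\bar q,1)$. The function $\max\{|\zeta|,|v|/\theta_1\}$ decays exponentially, at a rate at least $4\alpha\min\{1-\theta_1,\,1-\bar q/\theta_1\}$. This rate may depend on $M$ and on the initial set, but it is positive. Hence the feedback forgets. ∎
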